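\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{^{\top}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\begin{document}
\title{A note on the two tails of the empirical covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask whether an empirical covariance matrix can underestimate the true one
  by much more than it overestimates it. It cannot: for every distribution,
  dimension and sample size, the expected underestimate is at most $100$ times
  the expected overestimate, and tail bounds transfer in the same direction.
  The same method shows that, up to a universal constant, the root mean square
  error in spectral norm decays at least like $n^{-1/2}$ from any sample size on.
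\end{abstract}

\section{Main result}
Let $\xi,\xi_1,\xi_2,\dots$ be independent, identically distributed vectors in
$\mathbb R^d$ for which $C=\E\xi\xi\T$ exists and is nonzero. Write
$S_n=\sum_{k=1}^n\xi_k\xi_k\T$ for the scatter matrix and
$\Delta_n=\frac1nS_n-C$ for the error. The overestimate and the underestimate are
\[
  U=\max\{\lambda_1(\Delta_n),0\},\qquad L=\max\{\lambda_1(-\Delta_n),0\},
\]
so that $\|\Delta_n\|=\max\{U,L\}$. When $S_n$ is Wishart, Zhu~\cite{zhu} bounds
$U$ and $L$ by the same expression, checking Bernstein's moment condition once
for each. Along the way he finds that $\E(C-\xi\xi\T)^3\preceq0$, so the two
sides are not alike. This leads us to ask whether the second check is ever
needed: does a bound on $U$ imply a bound on $L$? We show that it does, up to a
constant, and that normality plays no role.

\medskip
\noindent\textbf{Notation:} Eigenvalues are ordered as
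$\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_2=0$ if $d=1$, and $x_1$ is a
unit eigenvector for $\lambda_1(C)$. The spectral and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_F$, and $\rms{A}=(\E\|A\|^2)^{1/2}$. The positive part
of a number or symmetric matrix $A$ is $A_+$. For an integrable real variable
$A$ with quantiles $A^*(s)=\inf\{t:\Pr\{A>t\}\le e^{-s}\}$, let
\[
  Q_\theta(A)=\int_0^\infty A^*(\theta+s)e^{-s}\,ds
  =\sup\{\E WA:\ 0\le W\le e^\theta,\ \E W=1\}.
\]
This is the mean of $A$ over its upper tail of probability $e^{-\theta}$
\cite[Section~4.4]{fs}. It is monotone and sublinear in $A$, it is nondecreasing
in $\theta$, and $Q_0(A)=\E A$.

\begin{thm}\label{thm:1}
  For every distribution of $\xi$, every $n\ge1$ and every $\theta\ge0$,
  \begin{align}
    \E L&\le 100\,\E U,\label{eq:mean}\\
    Q_\theta(L)&\le 2000\,Q_\theta(U)+Q_\theta(-x_1\T\Delta_nx_1),\label{eq:top}\\
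    Q_\theta(L)&\le 2000\,Q_\theta(U)+\frac{15\theta}{n}\|C\|,\label{eq:add}\\
    Q_\theta(L)&\le 2000\,\kappa_2\,Q_\theta(U),\label{eq:kappa}
  \end{align}
  where in Eq.~\eqref{eq:kappa} we assume $\lambda_2(C)>0$ and put
  $\kappa_2=\lambda_1(C)/\lambda_2(C)$.
\end{thm}

\begin{thm}\label{thm:2}
  Suppose that $\E\|\xi\|^4<\infty$, and let $Z$ be the centered Gaussian matrix
  whose entries have the same covariance as those of $\xi\xi\T$. Then for all
  $m\ge n\ge1$,
  \begin{gather}
    \sqrt m\,\rms{\Delta_m}\le100\sqrt n\,\rms{\Delta_n},\label{eq:mono}\\
    \tfrac1{14}\sqrt n\,\rms{L}\le\rms{Z}\le100\sqrt n\,\rms{\Delta_n}.
    \label{eq:gauss}
  \end{gather}
\end{thm}

\begin{remark}\label{rem:tail}
  We always have $\Pr\{A>Q_\theta(A)\}\le e^{-\theta}$. Conversely, suppose that
  $\Pr\{A>b(s)\}\le e^{-s}$ for all $s\ge0$, with $b$ concave. Then
  $Q_\theta(A)\le b(\theta+1)$ by Jensen's inequality. Hence any such tail bound
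  for $U$ gives
  \[
    \Pr\Big\{L>2000\,b(\theta+1)+\frac{15\theta}{n}\|C\|\Big\}\le e^{-\theta}.
  \]
  The bound in~\cite{zhu} is of this kind. If $C$ is invertible and $d\ge2$, we
  can also apply Eq.~\eqref{eq:kappa} to $C^{-1/2}\xi$, which has $\kappa_2=1$.
  For relative errors, the upper tail therefore controls the lower tail with no
  extra term.

  By Eq.~\eqref{eq:mono}, if $n$ samples give root mean square error $\delta$,
  then for every $\epsilon\le1$, any $m\ge10^4n/\epsilon^2$ samples give error at
  most $\epsilon\delta$. We have not optimized the constants.
\end{remark}

\begin{remark}
  For normal vectors the order of $\E\|\Delta_n\|$ is known~\cite{kl}. For
  general vectors it is well known that $L$ can be bounded under weaker
  assumptions than $U$ \cite{sv,km,yaskov,oliveira}. Those works compare
  sufficient conditions. We know of no earlier inequality between the two errors
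  themselves that holds for all distributions with a constant free of $d$.

  The closest work is that of Tropp~\cite[Theorem~2.3]{tropp25}. He compares the
  smallest eigenvalue of an i.i.d.\ positive semidefinite sum with that of a
  Gaussian matrix, at the additive cost $\sqrt{2\sigma_*^2\log 2d}$, where
  $\sigma_*^2$ is the weak variance. The comparisons in~\cite{bvh,tropp26} cover
  both extreme eigenvalues, at a cost involving $\log d$ and the size of the
  summands. These results allow any rank and have leading constant one, so they
  are sharper when their error terms are small. Eq.~\eqref{eq:gauss} has no error
  term and no dependence on $d$. The matrix Khintchine inequality, applied to
  blocks of $n$ samples, gives Eq.~\eqref{eq:mono} only with a factor of order
  $\sqrt{\log 2d}$.
\end{remark}

\begin{remark}
  Four examples, with $e_i$ the standard basis, show the limits of the theorems.
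  \begin{itemize}
  \item There is no converse. If $n=1$, $d\ge2$ and $\xi$ is uniform on
    $\{\sqrt d\,e_i\}$, then $L=1$ and $U=d-1$.
  \item Rank one matters. Take $n=1$ and replace $\xi\xi\T$ by $I-e_Je_J\T$, with
    $J$ uniform and $d\ge2$. Then $U=1/d$ and $L=1-1/d$. If instead we use a
    diagonal matrix with independent entries uniform on $\{0,2\}$, then
    $\|\Delta_1\|=1$, while $\rms Z$ is of order $\sqrt{\log 2d}$.
  \item Identical distribution matters. Let $n=d$, and let $\xi_k=0$ with
    probability $1/d$ and $\xi_k=e_k$ otherwise. Then $S_n-\E S_n\preceq I/d$,
    but $-(1-1/d)$ is an eigenvalue of $S_n-\E S_n$ with probability at least
    $1-1/e$.
  \item The last term of Eq.~\eqref{eq:top} cannot be dropped. Let $d=1$, and let
    $\xi=0$ with probability $p$ and $\xi=1$ otherwise. Then $U\le p$, but
    $L=1-p$ with probability $p^n$. By Eq.~\eqref{eq:top}, the single direction
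    $x_1$ is the only source of such behavior.
  \end{itemize}
\end{remark}

\section{Proof}
As in~\cite{tropp25}, we pass through a Poisson number of samples. Put
$\rho(A)=\lambda_1(A)_+$, which is sublinear and monotone in the semidefinite
order. Let $\nu$ be a finite measure on matrices of the form $X=vv\T$, with
$\int\tr X\,d\nu<\infty$. For a Poisson process $\Pi$ of intensity $\nu$, set
\[
  P_\nu=\sum_{X\in\Pi}X-\int X\,d\nu .
\]
If $\mu\le\nu$, then $P_\nu$ is distributed as the sum of independent copies of
$P_\mu$ and $P_{\nu-\mu}$. So Jensen's inequality gives
\begin{equation}\label{eq:thin}
  \E\rho(P_\mu)\le\E\rho(P_\nu),\qquad \rms{P_\mu}\le\rms{P_\nu}.
\end{equation}
When $\int\|X\|^2d\nu<\infty$, define $P^h=hP_{\nu/h^2}$ for real $h\ne0$. Let
$P^0$ be the centered Gaussian matrix with
$\E(\tr MP^0)^2=\int(\tr MX)^2d\nu$ for all symmetric $M$. In particular,
$P^{\pm1}=\pm P_\nu$.

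The first lemma expresses the positive skewness of $P_\nu$. The test functions
$(x-t)_+^2$ come from scalar comparison inequalities~\cite{bentkus,pinelis}. The
sign of the third derivative is a special case of a theorem of
Hein\"avaara~\cite[Corollary~1.2]{hein}, and we check it directly.

\begin{lem}\label{lem:skew}
  If $\int\|X\|^2d\nu<\infty$, then for each real $t$, the function
  $h\mapsto\E\tr(P^h-tI)_+^2$ is nondecreasing on $\mathbb R$.
\end{lem}
\begin{proof}
  Let $f$ be the convolution of $(x-t)_+^2$ with a smooth even probability
  density supported in $[-\epsilon,\epsilon]$. Then $0\le f''\le2$, $f'''\ge0$
  and $|f(x)-(x-t)_+^2|\le\epsilon^2$. So it is enough to prove the claim for
  $F(A)=\tr f(A)$, which is smooth and has bounded Hessian.

  For $X=vv\T$ we have $\frac{d}{ds}F(A+sX)=v\T f'(A+sX)v$. We differentiate
  twice more by the Daleckii--Krein formula. In an eigenbasis of $A$, with
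  eigenvalues $a_i$, this gives
  \begin{equation}\label{eq:third}
    \nabla^3F(A)[X,X,X]=2\sum_{i,j,k}f'[a_i,a_j,a_k]\,v_i^2v_j^2v_k^2\ge0,
  \end{equation}
  because the convex function $f'$ has nonnegative second divided differences.

  The matrix $P^h$ is the value at time one of a square integrable L\'evy process
  $P^h(s)$. For $h\ne0$ its generator is
  \begin{align*}
    \mathcal G_hF(A)&=h^{-2}\int\big(F(A+hX)-F(A)-h\nabla F(A)[X]\big)\,d\nu\\
    &=\int\!\!\int_0^1(1-y)\,\nabla^2F(A+yhX)[X,X]\,dy\,d\nu,
  \end{align*}
  and the last expression is also the generator for $h=0$. It is bounded and
  continuous in $A$, and it is nondecreasing in $h$ by Eq.~\eqref{eq:third}. For
  $h<h'$, take independent processes and put $A_s=P^{h'}(s)+P^h(1-s)$. By
  Dynkin's formula,
  \[
    \frac{d}{ds}\E F(A_s)=\E(\mathcal G_{h'}F-\mathcal G_hF)(A_s)\ge0 .
  \]
  Hence $\E F(P^h)\le\E F(P^{h'})$.
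\end{proof}

Passing from an eigenvalue to a trace usually costs a factor $d$, as it does
in~\cite{zhu}. For summands of rank one, the next lemma avoids this cost once $t$
reaches the median of $\lambda_1$.

\begin{lem}\label{lem:trace}
  If $\int\|X\|^2d\nu<\infty$, then for each real $t$,
  \begin{align}
    \Pr\{\lambda_1(P_\nu)\le t\}\;\E\tr(P_\nu-tI)_+^2
      &\le\E\Big\|\sum_{X\in\Pi}X^2\Big\|,\label{eq:trP}\\
    \Pr\{\lambda_1(P^0)\le t\}\;\E\tr(P^0-tI)_+^2&\le\rms{P^0}^2.\label{eq:trG}
  \end{align}
\end{lem}
\begin{proof}
  The function $g(A)=\|(A-tI)_+\|_F$ is the Frobenius distance from $A$ to the
  convex set $\{B:B\preceq tI\}$, so it is convex and $1$-Lipschitz. It is also
  monotone in the semidefinite order, since every eigenvalue is. For a random
  argument, $(\E g)^2\le\Pr\{g>0\}\,\E g^2$, that is,
  $\Pr\{g=0\}\,\E g^2\le\Var g$. It remains to bound the two variances.

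  For $X=vv\T$ and symmetric $M$,
  \begin{equation}\label{eq:rank}
    (\tr MX)^2=(v\T Mv)^2\le\|v\|^2\|Mv\|^2=\tr M^2X^2 .
  \end{equation}
  The Poincar\'e inequality and the Mecke formula for Poisson processes
  \cite[Theorems~18.7 and~4.1]{lp} give
  \[
    \Var g(P_\nu)\le\E\int\big(g(P_\nu+X)-g(P_\nu)\big)^2d\nu
    =\E\sum_{X\in\Pi}\big(g(P_\nu)-g(P_\nu-X)\big)^2 .
  \]
  Let $M$ be a subgradient of $g$ at $P_\nu$. Then $\tr M^2\le1$ and
  $0\le g(P_\nu)-g(P_\nu-X)\le\tr MX$. By Eq.~\eqref{eq:rank}, the last sum is at
  most $\tr(M^2\sum X^2)\le\|\sum X^2\|$. This proves Eq.~\eqref{eq:trP}.

  Similarly, the Gaussian Poincar\'e inequality gives
  \[
    \Var g(P^0)\le\sup_{\|M\|_F\le1}\int(\tr MX)^2d\nu
    \le\Big\|\int X^2d\nu\Big\|=\|\E(P^0)^2\|\le\rms{P^0}^2.\qedhere
  \]
\end{proof}

Together with a truncation, these lemmas give Eq.~\eqref{eq:mean} for Poisson
sums.

\begin{lem}\label{lem:pois}
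  If $\int\tr X\,d\nu<\infty$, then $\E\rho(-P_\nu)\le12\,\E\rho(P_\nu)$.
\end{lem}
\begin{proof}
  Let $u=\E\rho(P_\nu)$ and $\tau=6.3u$. Let $\nu_0$ and $\nu_1$ be the
  restrictions of $\nu$ to $\{\tr X\le\tau\}$ and $\{\tr X>\tau\}$.

  We start with $\nu_1$. Consider any $\mu\le\nu$ of total mass $a\le1/3$, and put
  $T=\int\tr X\,d\mu$. If the process of intensity $\mu$ has exactly one point
  $X$, then $\rho(P_\mu)\ge\tr X-T$. So Eq.~\eqref{eq:thin} gives
  \[
    u\ge e^{-a}\int(\tr X-T)\,d\mu=e^{-a}(1-a)T,\qquad\text{and hence}\quad
    T\le2.1u .
  \]
  If $\nu_1$ had mass at least $1/3$, its multiple of mass $1/3$ would have
  $T>\tau/3=2.1u$, which is impossible. Thus we may take $\mu=\nu_1$, and
  \begin{equation}\label{eq:big}
    \rho(-P_{\nu_1})\le\Big\|\int X\,d\nu_1\Big\|\le2.1u .
  \end{equation}

  Now let $P=P_{\nu_0}$, with process $\Pi_0$. Put $V=\E P^2=\int X^2d\nu_0$ and
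  $\sigma^2=\|V\|$. We have
  \[
    \E P^4=\int X^4d\nu_0+\iint(X^2Y^2+XY^2X+XYXY)\,d\nu_0(X)\,d\nu_0(Y).
  \]
  In the semidefinite order, the first term is at most $\tau^2V$, and each of the
  next two is at most $\sigma^2V$. So is the last one, because
  $(XY-YX)(XY-YX)\T\succeq0$ means that $XYXY+YXYX\preceq XY^2X+YX^2Y$. Hence
  $\E P^4\preceq(3\sigma^2+\tau^2)V$.

  Let $x$ be a top unit eigenvector of $V$. Since $\E P=0$, we have
  $\E x\T|P|x=2\E x\T P_+x\le2u$. H\"older's inequality for the mean spectral
  measure of $P$ at $x$ gives
  \[
    \sigma^6=(\E x\T P^2x)^3\le(\E x\T|P|x)^2\,\E x\T P^4x
    \le4u^2(3\sigma^2+\tau^2)\sigma^2 ,
  \]
  and therefore $\sigma^2\le20u^2$.

  For $\tr X\le\tau$ we have $X^2=(\tr X)X=\int_0^\tau1\{\tr X>s\}X\,ds$. So
  $\sum_{\Pi_0}X^2-V$ is the integral over $s\in[0,\tau]$ of the centered Poisson
  sum over $\{s<\tr X\le\tau\}$. By Eq.~\eqref{eq:thin},
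  \[
    \E\Big\|\sum_{X\in\Pi_0}X^2\Big\|\le\sigma^2+\tau u\le26.3u^2 .
  \]
  Markov's inequality gives $\Pr\{\lambda_1(P)\le2u\}\ge1/2$. By
  Lemma~\ref{lem:skew} with $h=\pm1$ and Lemma~\ref{lem:trace},
  \[
    \E\tr(-P-2uI)_+^2\le\E\tr(P-2uI)_+^2\le52.6u^2 .
  \]
  Thus $\E\rho(-P)\le2u+\sqrt{52.6}\,u\le9.3u$. We add Eq.~\eqref{eq:big} to
  finish.
\end{proof}

Next we return to a fixed number of samples. Put $D_n=S_n-nC$, with $D_0=0$. Put
$P_n=S_N-nC$, where $N$ is an independent Poisson variable of mean $n$. Then
$P_n$ is distributed as $P_\nu$, where $\nu$ is $n$ times the law of $\xi\xi\T$.

\begin{lem}\label{lem:depois}
  For every nonnegative sublinear function $\phi$ and $p\in\{1,2\}$,
  \begin{align}
    (\E\phi(D_n)^p)^{1/p}&\le1.6\,(\E\phi(P_n)^p)^{1/p},\label{eq:d1}\\
    \E\rho(P_n)&\le1.4\,\E\rho(D_n)+0.4\sqrt n\,\|C\|,\label{eq:d2}\\
    \rms{P_n}&\le2\rms{D_n}+\sqrt n\,\|C\|.\label{eq:d3}
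  \end{align}
\end{lem}
\begin{proof}
  We have $P_n=D_N+(N-n)C$ and
  \[
    \beta:=\frac{\E(N-n)_+}{n}=\frac{e^{-n}n^n}{n!}
    \le\min\Big\{\frac1e,\frac1{\sqrt{2\pi n}}\Big\}.
  \]
  By exchangeability, $\E[P_n\mid D_n]=\frac1n\E\min\{N,n\}\,D_n=(1-\beta)D_n$.
  So Jensen's inequality gives Eq.~\eqref{eq:d1}.

  Also, $D_j=\E[D_n\mid\xi_1,\dots,\xi_j]$ for $j\le n$, and
  $D_j=\frac jn\E[D_n\mid D_j]$ for $j\ge n$. Therefore
  $\E\phi(D_j)^p\le\max\{1,j/n\}^p\,\E\phi(D_n)^p$. The variable $\max\{1,N/n\}$
  has mean $1+\beta$ and $L^2$ norm at most $1+n^{-1/2}\le2$. Conditioning on $N$
  now gives Eq.~\eqref{eq:d2} and~\eqref{eq:d3}.
\end{proof}

To absorb the terms $\sqrt n\|C\|$, we will project away $x_1$ and use the
following bound. For a unit vector $x$, let $Y_k(x)=(x\T\xi_k)^2-x\T Cx$, and let
\[
  w_q=\sup_{\|x\|=1}\E\Big(\sum_{k=1}^qY_k(x)\Big)_+\le\E\rho(D_q).
\]

\begin{lem}\label{lem:scalar}
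  For every unit $x$, we have $\E(\sum_{k\le q}Y_k(x)^2)^{1/2}\le4\sqrt2\,w_q$.
  For some unit $x$, we have $\E|Y_1(x)|\ge2\lambda_2(C)/\pi$. Consequently,
  $\sqrt q\,\lambda_2(C)\le9w_q$.
\end{lem}
\begin{proof}
  With independent signs $\varepsilon_k$, Khintchine's inequality and
  symmetrization give
  \[
    \E\Big(\sum Y_k^2\Big)^{1/2}\le\sqrt2\,\E\Big|\sum\varepsilon_kY_k\Big|
    \le2\sqrt2\,\E\Big|\sum Y_k\Big|\le4\sqrt2\,w_q .
  \]

  For the second claim we may assume $\lambda_2(C)>0$. Let $x_2\perp x_1$ be a
  unit eigenvector for $\lambda_2(C)$, and define $z\in\mathbb R^2$ by
  $z_i=x_i\T\xi/\sqrt{\lambda_i(C)}$. Then $\E zz\T=I$. If $y$ is independent and
  uniform on the unit circle, then
  \[
    (y\T z)^2-1=\tfrac12\|z\|^2\cos2\varphi+\big(\tfrac12\|z\|^2-1\big),
  \]
  where $\varphi$ is a uniform angle given $z$. Since $\cos2\varphi$ is symmetric,
  $\E|(y\T z)^2-1|\ge\E\|z\|^2/\pi=2/\pi$. This bound therefore holds for some
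  fixed $y$. The vector $\sum_iy_ix_i/\sqrt{\lambda_i(C)}$ has squared length at
  most $1/\lambda_2(C)$, and we take $x$ to be its normalization.

  The last claim follows from
  $\sqrt q\,\E|Y_1|\le\E(\sum_{k\le q}Y_k^2)^{1/2}$ and $2\sqrt2\,\pi<9$.
\end{proof}

The last lemma passes from means to tails. Truncating $(x\T\xi)^2$ from above is a
standard way to bound $L$; see~\cite{km,yaskov}. Here we choose the truncation
level from the upper tail.

\begin{lem}\label{lem:tail}
  Let $1\le j\le n$ be an integer and $q=\lfloor n/j\rfloor$. Then
  \begin{align}
    jw_q&\le Q_j(\rho(D_n)),\label{eq:low}\\
    Q_{j+1}(\rho(-D_n))&\le16\,\E\|D_n\|+90jw_q+15j\|C\|.\label{eq:up}
  \end{align}
\end{lem}
\begin{proof}
  Fix a unit $x$. Let $B_1,\dots,B_j$ be the sums of $Y_k(x)$ over $j$ disjoint
  blocks of $q$ indices in $\{1,\dots,n\}$. The weight
  \[
    W=\prod_{i=1}^j\big(1+1\{B_i>0\}-\Pr\{B_i>0\}\big)
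  \]
  has mean one and lies in $[0,2^j]$. By independence,
  $\E W\rho(D_n)\ge\E Wx\T D_nx=j\,\E(B_1)_+$. This proves Eq.~\eqref{eq:low}.

  Now put $\tau=6w_q+\|C\|$ and $Y=Y_1(x)$. Let $R=(\sum_{k\le q}Y_k^2)^{1/2}$,
  and let $R'$ be the same expression without the term $k=1$. By
  Lemma~\ref{lem:scalar}, $\E R'\le\E R\le\tau$. With $0/0=0$, Jensen's inequality
  in $R'$ gives
  \[
    \tau\ge\E R=q\,\E\frac{Y^2}{R}\ge q\,\E\frac{Y^2}{|Y|+R'}
    \ge q\,\E\frac{Y^2}{|Y|+\tau}.
  \]
  Let $\tilde Y_k=\min\{Y_k,\tau\}$. Since $Y_k\ge-\|C\|$, we have
  $|\tilde Y_k|\le\tau$. Both $(Y-\tau)_+$ and $\tilde Y_1^2/(2\tau)$ are at most
  $Y^2/(|Y|+\tau)$, and $n/q\le2j$. Hence, for every unit $x$,
  \[
    -n\,\E\tilde Y_1=n\,\E(Y-\tau)_+\le2j\tau,\qquad
    n\,\E\tilde Y_1^2\le4j\tau^2 .
  \]
  As $Y_k\ge\tilde Y_k$, it follows that
  \[
    \rho(-D_n)\le G+2j\tau,\qquad
    G=\sup_{\|x\|=1}\Big|\sum_{k=1}^n\big(\tilde Y_k(x)-\E\tilde Y_k(x)\big)\Big| .
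  \]
  Symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{lt} give
  \[
    \E G\le2\,\E\sup_x\Big|\sum\varepsilon_k\tilde Y_k(x)\Big|
    \le4\,\E\Big\|\sum\varepsilon_k(\xi_k\xi_k\T-C)\Big\|\le8\,\E\|D_n\| .
  \]
  The terms in $G$ are centered and bounded by $2\tau$, and each sum has variance
  at most $4j\tau^2$. So Talagrand's inequality, in the form
  of~\cite{bousquet}, reads
  \[
    \Pr\Big\{G>\E G+\sqrt{2s(4j\tau^2+4\tau\,\E G)}+\tfrac23\tau s\Big\}\le e^{-s}
    \quad\text{for all }s\ge0 .
  \]
  The threshold is concave in $s$. By the first part of Remark~\ref{rem:tail},
  $Q_{j+1}(G)$ is at most its value at $s=j+2\le3j$, which is at most
  $2\,\E G+13j\tau$. Thus $Q_{j+1}(\rho(-D_n))\le16\,\E\|D_n\|+15j\tau$, which is
  Eq.~\eqref{eq:up}.
\end{proof}

We can now finish. Let $H=I-x_1x_1\T$, and mark with a hat the objects built from
$\hat\xi=H\xi$. Then $\|\hat C\|=\lambda_2(C)$ and $\hat D_n=HD_nH$, so
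$\rho(\hat D_n)\le\rho(D_n)$ and $\|\hat D_n\|\le\|D_n\|$.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
  The matrix $B=\rho(D_n)I-D_n$ is positive semidefinite, so
  \[
    \|B\|=\|B^{1/2}(x_1x_1\T+H)B^{1/2}\|\le x_1\T Bx_1+\|HBH\| .
  \]
  Here $\|B\|=\rho(D_n)+\lambda_1(-D_n)$ and
  $\|HBH\|\le\rho(D_n)+\rho(-\hat D_n)$. Since $\rho(D_n)\ge x_1\T D_nx_1$, we
  obtain
  \begin{equation}\label{eq:block}
    \rho(-D_n)\le\rho(D_n)-x_1\T D_nx_1+\rho(-\hat D_n).
  \end{equation}
  Let $u=\E\rho(D_n)$. Lemma~\ref{lem:scalar} gives $\sqrt n\|\hat C\|\le9u$. By
  Eq.~\eqref{eq:d1}, Lemma~\ref{lem:pois} and Eq.~\eqref{eq:d2}, all applied to
  $\hat\xi$,
  \[
    \E\rho(-\hat D_n)\le1.6\cdot12\cdot(1.4u+0.4\cdot9u)=96u .
  \]
  Taking expectations in Eq.~\eqref{eq:block} proves Eq.~\eqref{eq:mean}.

  Next let $j=\min\{\lfloor\theta\rfloor,n\}$. We claim that
  \begin{align}
    Q_\theta(\rho(-D_n))&\le1706\,Q_\theta(\rho(D_n))+15j\|C\|,\label{eq:c1}\\
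    j\lambda_2(C)&\le9\,Q_\theta(\rho(D_n)).\label{eq:c2}
  \end{align}
  Note that $u\le Q_\theta(\rho(D_n))$. If $j=0$, then
  $Q_\theta(\rho(-D_n))\le e\,\E\rho(-D_n)\le272u$. If $j=n$, we use
  $\rho(-D_n)\le n\|C\|$. Otherwise $j\le\theta<j+1$, and we use
  Lemma~\ref{lem:tail} together with $\E\|D_n\|\le101u$. This proves
  Eq.~\eqref{eq:c1}. Eq.~\eqref{eq:c2} is trivial for $j=0$. For $j\ge1$ it
  follows from $\lambda_2(C)\le9w_q$ and Eq.~\eqref{eq:low}.

  Dividing Eq.~\eqref{eq:c1} by $n$ gives Eq.~\eqref{eq:add}. Substituting
  $\|C\|=\kappa_2\lambda_2(C)$ and using Eq.~\eqref{eq:c2} gives
  Eq.~\eqref{eq:kappa}. Finally, Eq.~\eqref{eq:c1} for $\hat\xi$ and
  Eq.~\eqref{eq:c2} for $\xi$ give
  $Q_\theta(\rho(-\hat D_n))\le1841\,Q_\theta(\rho(D_n))$. With
  Eq.~\eqref{eq:block} and the subadditivity of $Q_\theta$, this proves
  Eq.~\eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
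  For every $m\ge1$ we have $D_m-\hat D_m=x_1x_1\T D_m+HD_mx_1x_1\T$. Hence
  \begin{equation}\label{eq:col}
    \rms{D_m-\hat D_m}\le2\rms{D_mx_1}=2\sqrt m\,\rms{Zx_1}.
  \end{equation}
  Let $\nu$ be $n$ times the law of $\hat\xi\hat\xi\T$, and put
  $\eta=\rms{\hat P_n}$. By Eq.~\eqref{eq:d3} and Lemma~\ref{lem:scalar},
  $\eta\le11\rms{D_n}$.

  Attach independent signs $\varepsilon_X$ to the points of $\Pi$. Then
  $\sum X^2=\E_\varepsilon(\sum\varepsilon_XX)^2$, and $\sum\varepsilon_XX$ is the
  difference of two independent copies of $P_{\nu/2}$. So Eq.~\eqref{eq:thin}
  gives $\E\|\sum X^2\|\le4\eta^2$. For $t=\sqrt2\,\eta$, Markov's inequality and
  Eq.~\eqref{eq:trP} give $\E\tr(\hat P_n-tI)_+^2\le8\eta^2$.

  Let $h=\sqrt{n/m}\le1$. The matrices $P^{\pm h}$ are distributed as
  $\pm h\hat P_m$, so Lemma~\ref{lem:skew} gives
  \[
    \E(h\|\hat P_m\|-t)_+^2\le\E\tr(P^h-tI)_+^2+\E\tr(P^{-h}-tI)_+^2\le16\eta^2 .
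  \]
  Thus $h\rms{\hat P_m}\le5.5\eta$. By Eq.~\eqref{eq:d1} and~\eqref{eq:col},
  \[
    h\rms{D_m}\le1.6\cdot5.5\cdot11\rms{D_n}+2\rms{D_nx_1}\le100\rms{D_n},
  \]
  which is Eq.~\eqref{eq:mono}. Letting $m\to\infty$, the central limit theorem
  and Fatou's lemma give the right half of Eq.~\eqref{eq:gauss}.

  For the left half, note that $P^0$ is distributed as
  $\sqrt n(HZH+\gamma\hat C)$, where $\gamma$ is an independent standard normal
  variable. Since $\E Y_1(x)^2=\E(x\T Zx)^2$, Lemma~\ref{lem:scalar} gives
  $\lambda_2(C)\le\frac\pi2\rms Z$. So $\zeta=\rms{P^0}$ is at most
  $2.6\sqrt n\,\rms Z$. For $t=\sqrt2\,\zeta$, Lemma~\ref{lem:skew} and
  Eq.~\eqref{eq:trG} give
  \[
    \E\tr(-\hat P_n-tI)_+^2\le\E\tr(P^0-tI)_+^2\le2\zeta^2 ,
  \]
  and hence $\rms{\rho(-\hat P_n)}\le2\sqrt2\,\zeta$. By Eq.~\eqref{eq:d1}
  and~\eqref{eq:col},
  \[
    \rms{\rho(-D_n)}\le(1.6\cdot2\sqrt2\cdot2.6+2)\sqrt n\,\rms Z
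    \le14\sqrt n\,\rms Z.\qedhere
  \]
\end{proof}

\end{document}
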